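\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Short Convergence Proof for the Dual Koopman Observer\\
of Stable Holomorphic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual Koopman observer of Mohet, Mauroy and Winkin estimates the state of a
nonlinear system through a linear equation in the Hardy space on the polydisc.
This paper gives a short, elementary proof of its convergence. The vector field
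is bounded and holomorphic, its trajectories stay in the polydisc and tend to an
exponentially stable equilibrium at the origin, and the output map belongs to the
Hardy space. Given $\beta<0$, the output operator must be nonzero on every
eigenfunction of the adjoint generator whose eigenvalue is nonzero and has real
part greater than $\beta$. Under these assumptions, we construct a gain for which
the observer has a unique pseudo-weak solution, with an error of order $e^{bt}$
for every $b>\beta$. One orthogonal projection onto polynomials replaces the
eigenfunction expansions of the original proof. As a by-product, the convergence
holds in norm, and nonresonance is no longer required.
\end{abstract}

\noindent\textit{Key words:} nonlinear observers; Koopman operator; Hardy space on
the polydisc; pole placement; infinite-dimensional systems.

\section{Introduction}

An observer reconstructs the state of a dynamical system from its measured output.
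For an observable linear system, pole placement makes this reconstruction as fast
as desired. For a nonlinear system, the error generally obeys no closed linear
equation, and many designs look for a representation that restores one (see the
survey by \citealp{BAA}). For instance, the observers of \citet{KK} and \citet{AP}
map the state into a stable linear filter and then invert that map.

The Koopman operator offers such a representation by letting the flow act on
functions. \citet{SB} and \citet{Sur} used it to design observers when finitely
many eigenfunctions span the state and the output. \citet{MMW} removed this
restriction for a class of holomorphic systems with a stable equilibrium. They
encode the state as a reproducing function of the Hardy space on the polydisc and
build a Luenberger observer for the resulting dual Koopman system. Their main
result (Theorem~22 there) states that, under nonresonance and a spectral
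observability condition, this observer is well posed and converges weakly at a
prescribed exponential rate. It is reviewed by \citet{Mez}. More recently,
\citet{Tang} studied the dual system in Sobolev-type spaces, where the gain comes
from an operator Lyapunov inequality and no exponential rate is prescribed.

The original proof, which is the only one we know of, passes through the
boundedness of the Koopman operators, Poincar\'e's linearization theorem, the
extension of eigenfunctions to the polydisc, and biorthogonal eigenfunction
expansions. The last step is delicate, because these expansions can diverge
(Example~\ref{ex:div}). The purpose of this paper is to prove the theorem with
none of these tools. The proof rests on two observations. First, the adjoint
generator maps the polynomials of degree at most $d$ into themselves. Second,
along a trajectory $x(t)$, the Taylor tail of the reproducing function beyond
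degree $d$ has size $O(|x(t)|^{d+1})$. For large $d$, the tail therefore decays at
the required rate by itself. What remains is a finite-dimensional observer with an
exponentially small disturbance.

The outcome is Theorem~\ref{thm:main}. It applies to bounded holomorphic vector
fields whose trajectories stay in the polydisc and tend to an exponentially stable
origin, with outputs in the Hardy space that satisfy the spectral condition. It
gives convergence in norm without nonresonance, and it contains the original
theorem, including the form of the gain. The spectral condition is imposed on
\emph{every} eigenfunction of the slow modes. The original proof treats the
eigenvalues of the generator as simple, and our condition is then exactly the one
used there. For a multiple eigenvalue, checking the condition only on a basis of
the eigenspace would make the theorem false (Example~\ref{ex:mult}).

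The individual ingredients are known. Placing finitely many slow poles is the
method of \citet{GL}, and it is also the design of \citet{MMW}. The latter use the
triangular matrix of the generator \citep{ZM} and its truncations as well. The
same triangular structure underlies Carleman linearization \citep{Car,FP} and the
study of composition operators \citep{CM}. Our uniqueness proof is the classical
duality argument, as in \citet{Ball}, adapted to a semigroup that is not assumed
to be strongly continuous. The contribution of this paper is to let the tail
estimate take the place of the infinite-dimensional spectral theory.

Section~\ref{sec:dual} introduces the dual system, the observer and their
solutions. Section~\ref{sec:poly} describes the invariant polynomial subspaces and
establishes well-posedness. The convergence theorem is proved in
Section~\ref{sec:obs}. Two examples follow in Section~\ref{sec:ex}, and
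Section~\ref{sec:end} concludes.

\section{The Koopman generator and the dual Koopman system}\label{sec:dual}

This section fixes the notation and the assumptions. The framework is that of
\citet{MMW}, but none of their results is used.

\subsection{Preliminaries}

Let $\D^n$ be the open unit polydisc. The Hardy space $X=\mathbb H^2(\D^n)$
consists of the holomorphic functions $g=\sum_{\alpha\in\mathbb N^n}g_\alpha
z^\alpha$ with square-summable coefficients, and its inner product is
$\ip{f}{g}=\sum_\alpha f_\alpha\overline{g_\alpha}$. For $x\in\D^n$, the
reproducing function
\[
k_x(z)=\sum_{\alpha\in\mathbb N^n}\bar x^{\alpha}z^\alpha
\]
satisfies $\ip{g}{k_x}=g(x)$ and depends continuously on $x$ in the norm of $X$. A
bounded holomorphic function $g$ belongs to $X$, with $\|g\|\le\|g\|_\infty$.
Since the functions $k_x$ span a dense subspace, a bounded sequence in $X$ that
converges pointwise also converges weakly. We write $|z|$ for the Euclidean norm
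on $\C^n$ and $|\alpha|=\alpha_1+\dots+\alpha_n$.

Consider the system $\dot x=F(x)$, $x(0)=x_0\in\D^n$, with output map
$h=(h_1,\dots,h_m)$, under the following assumptions.
\begin{itemize}
\item[] \textbf{Assumption I (holomorphic flow).} The vector field $F$ is bounded
and holomorphic on $\D^n$. It generates a flow of holomorphic maps
$\varphi^t\colon\D^n\to\D^n$, $t\ge0$.
\item[] \textbf{Assumption II (stable equilibrium).} We have $F(0)=0$, the
eigenvalues $\lambda_1,\dots,\lambda_n$ of $J=F'(0)$ have negative real parts, and
$\varphi^t(z)\to0$ as $t\to\infty$ for all $z\in\D^n$.
\item[] \textbf{Assumption III (output map).} Each $h_i$ belongs to $X$.
\end{itemize}
By Lyapunov's linearization criterion \citep[Chapter~4]{Kha}, the origin is
locally exponentially stable. Every trajectory approaches it, so there is one
number $a>0$ such that
\begin{equation}\label{eq:decay}
|\varphi^t(z)|=O(e^{-at})\quad\text{as }t\to\infty,\qquad\text{for each }z\in\D^n.
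\end{equation}

\begin{rem}\label{rem:assumptions}
Assumptions I--III follow from Assumptions 1, 3 and 5 of \citet{MMW}. Only the
boundedness of $F$ needs a comment. In their setting, $F$ extends continuously to
the torus $\mathbb T^n$. It is therefore bounded on the tori $r\mathbb T^n$,
uniformly for $r$ close to $1$, and hence on $\D^n$ by the maximum principle.
\end{rem}

\subsection{Dual system and observer}

The Koopman generator $A$ and the bounded output operator $C\colon X\to\C^m$ are
\[
Ag=F\cdot\nabla g,\qquad D(A)=\{g\in X: F\cdot\nabla g\in X\},\qquad
Cg=\bigl(\ip{g}{h_1},\dots,\ip{g}{h_m}\bigr).
\]
The domain $D(A)$ contains the polynomials because $F$ is bounded. The operator
$A$ is closed because convergence in $X$ implies locally uniform convergence of
all derivatives. The \emph{dual Koopman system} is
\begin{equation}\label{eq:dual}
\dot f=A^*f,\qquad f(0)=k_{x_0},\qquad y=Cf.
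\end{equation}
Given a linear, hence bounded, gain $L\colon\C^m\to X$ and a guess $\hat
x_0\in\D^n$, the \emph{dual Koopman observer} is
\begin{equation}\label{eq:obs}
\dot{\hat f}=A^*\hat f+L(C\hat f-y),\qquad \hat f(0)=k_{\hat x_0}.
\end{equation}
We will see that $f(t)=k_{x(t)}$. Thus $y(t)=\overline{h(x(t))}$ is the
measurement, up to complex conjugation, and $\ip{z_j}{f(t)}=x_j(t)$.

\subsection{Pseudo-weak solutions}

Since $A^{**}=A$, Definition~2 of \citet{MMW} takes the following form.

\begin{defn}\label{def:sol}
Let $y$ be continuous. A \emph{pseudo-weak solution} of \eqref{eq:obs} is a
continuous map $\hat f\colon[0,\infty)\to X$ with $\hat f(0)=k_{\hat x_0}$ such
that, for every $g\in D(A)$, the function $\ip{\hat f}{g}$ is locally absolutely
continuous and
\begin{equation}\label{eq:weak}
\frac{d}{dt}\ip{\hat f}{g}=\ip{\hat f}{Ag}+\ip{L(C\hat f-y)}{g}.
\end{equation}
For \eqref{eq:dual}, take $L=0$ and $\hat x_0=x_0$.
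\end{defn}

The right-hand side of \eqref{eq:weak} is continuous, so the identity holds at
every $t\ge0$.

\section{The dual Koopman system and polynomial subspaces}\label{sec:poly}

Assumptions I--III are in force throughout this section.

\subsection{Invariant subspaces}

Fix an integer $d\ge1$, let
\[
V=\operatorname{span}\{z^\alpha:1\le|\alpha|\le d\},
\]
and let $\Pi$ be the orthogonal projection onto $V$. A function $g\in X$ lies in
$V^\perp$ exactly when $g(z)=g(0)+O(|z|^{d+1})$ near the origin. Since $F(0)=0$
and $\varphi^t(0)=0$, this property passes from $g$ to $Ag$ and to
$g\circ\varphi^t$.

\begin{lem}\label{lem:inv}
The operator $A^*$ is defined on $V$ and maps $V$ bijectively onto itself.
\end{lem}

\begin{proof}
Put $T=\Pi A|_V$. For $g\in D(A)$, we have $A(g-\Pi g)\in V^\perp$, that is,
\begin{equation}\label{eq:T}
\Pi Ag=T\Pi g.
\end{equation}
Hence $\ip{Ag}{v}=\ip{g}{T^*v}$ for all $v\in V$. This shows that $V\subset
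D(A^*)$ and $A^*|_V=T^*$.

Suppose that $Tu=0$ with $0\ne u\in V$, and let $q$ be the nonzero homogeneous
part of $u$ of lowest degree. The part of $Tu$ of that degree is $Jz\cdot\nabla
q$, so $q(e^{tJ}z)$ is constant in $t$. Letting $t\to\infty$ gives $q(z)=q(0)=0$,
a contradiction. Thus $T$ and $T^*$ are invertible.
\end{proof}

The following assumption of \citet{MMW} plays no role in well-posedness or
convergence. It serves only to show that our gain has the same form as theirs.
\begin{itemize}
\item[] \textbf{Assumption IV (simple, nonresonant eigenvalues).} The $\lambda_j$
are distinct, and none of them equals $\alpha\cdot\lambda=\sum_l\alpha_l\lambda_l$
for an $\alpha\in\mathbb N^n$ with $|\alpha|\ge2$.
\end{itemize}

\begin{lem}\label{lem:diag}
If Assumption IV also holds, then $A^*|_V$ is diagonalizable.
\end{lem}

The proof is a short computation with polynomials, given in the appendix.

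\subsection{Well-posedness}

For a gain $L$ with values in $V$, Lemma~\ref{lem:inv} allows us to define
\[
M=(A^*+LC)|_V\colon V\to V.
\]

\begin{prop}\label{prop:wp}
Suppose that Assumptions I--III hold. Let $L\colon\C^m\to V$ be linear, let $y$ be
continuous, and put $\hat x(t)=\varphi^t(\hat x_0)$. Then \eqref{eq:obs} has
exactly one pseudo-weak solution, namely $\hat f=k_{\hat x}+p$, where $p$ solves
the linear equation
\begin{equation}\label{eq:p}
\dot p=Mp+L(Ck_{\hat x}-y),\qquad p(0)=0,
\end{equation}
in the finite-dimensional space $V$. In particular, taking $L=0$, the unique
pseudo-weak solution of \eqref{eq:dual} is $f(t)=k_{x(t)}$.
\end{prop}

\begin{proof}
\textbf{Existence.} The map $\hat f=k_{\hat x}+p$ is continuous. For $g\in D(A)$,
the chain rule gives $\frac{d}{dt}g(\hat x)=(Ag)(\hat x)$. Conjugating this
identity and using \eqref{eq:p}, we obtain
\[
\frac{d}{dt}\ip{k_{\hat x}}{g}=\ip{k_{\hat x}}{Ag},\qquad
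\frac{d}{dt}\ip{p}{g}=\ip{p}{Ag}+\ip{L(C\hat f-y)}{g}.
\]
The sum of these equations is \eqref{eq:weak}.

\textbf{Uniqueness.} The difference $w$ of two solutions satisfies $w(0)=0$ and
\begin{equation}\label{eq:hom}
\frac{d}{dt}\ip{w}{g}=\ip{w}{Ag}+\ip{LCw}{g},\qquad g\in D(A).
\end{equation}
Fix $\tau>0$ and a monomial $g\in V^\perp$, and set $g_s=g\circ\varphi^{\tau-s}$
for $0\le s\le\tau$. These functions are bounded and lie in $V^\perp$. The flow
property gives, pointwise,
\[
F\cdot\nabla g_s=(Ag)\circ\varphi^{\tau-s}=-\partial_sg_s,
\]
and this function is bounded by $\|Ag\|_\infty<\infty$. Hence $g_s\in D(A)$.
Moreover, the quotients $(g_{s+\delta}-g_s)/\delta$ are bounded by $\|Ag\|_\infty$
and converge pointwise to $-Ag_s$ as $\delta\to0$, so they converge weakly. Since
$w$ is continuous in norm, \eqref{eq:hom} yields
\begin{align*}
\frac{d}{ds}\ip{w(s)}{g_s}
&=\lim_{\delta\to0}\left[
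\Bigl\langle\frac{w(s+\delta)-w(s)}{\delta},g_s\Bigr\rangle
+\Bigl\langle w(s+\delta),\frac{g_{s+\delta}-g_s}{\delta}\Bigr\rangle\right]\\
&=\ip{w(s)}{Ag_s}+\ip{LCw(s)}{g_s}-\ip{w(s)}{Ag_s}=0,
\end{align*}
because $LCw(s)\in V$ is orthogonal to $g_s$. Therefore
$\ip{w(\tau)}{g}=\ip{w(0)}{g_0}=0$. As $g$ and $\tau$ are arbitrary, $w$ takes its
values in $V$. Equation \eqref{eq:hom} with $g\in V$ now reads $\dot w=Mw$, so
$w=0$.
\end{proof}

\section{The dual Koopman observer}\label{sec:obs}

Let $\beta<0$. An eigenvalue $\mu$ of $A^*$ is \emph{$\beta$-unstable} if
$\mu\ne0$ and $\Re\mu>\beta$. The same term applies to its eigenfunctions and
generalized eigenfunctions. The span of the $\beta$-unstable eigenfunctions is
denoted by $H_\beta^+$.

\subsection{Observability criterion}

The only fact that we need from control theory is the finite-dimensional Hautus
test combined with pole placement, which the original proof also uses.

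\begin{lem}[{\citealp{Hau,Won}; see \citealp[Sections 3.3 and 5.1]{Son}}]
\label{lem:pp}
Let $W$ be a finite-dimensional complex vector space, and let $S\colon W\to W$ and
$C\colon W\to\C^m$ be linear. If no eigenvector of $S$ lies in $\ker C$, then for
each real $\beta$ there is a linear map $L\colon\C^m\to W$ such that all
eigenvalues of $S+LC$ have real part less than $\beta$.
\end{lem}

\subsection{Design and convergence}

\begin{thm}\label{thm:main}
Suppose that Assumptions I--III hold, and let $\beta<0$. Assume that, for every
$\beta$-unstable eigenfunction $\psi$ of $A^*$,
\begin{equation}\label{eq:cond}
\ip{h_i}{\psi}\ne0\quad\text{for some }i\in\{1,\dots,m\}.
\end{equation}
Then there is a bounded linear gain $L\colon\C^m\to X$ such that, for all
$x_0,\hat x_0\in\D^n$, equations \eqref{eq:dual} and \eqref{eq:obs} have unique
pseudo-weak solutions $f$ and $\hat f$, and
\begin{equation}\label{eq:conv}
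\lim_{t\to\infty}e^{\gamma t}\,\|\hat f(t)-f(t)\|=0
\qquad\text{for all }\gamma<-\beta.
\end{equation}
The values of $L$ lie in the span of the $\beta$-unstable generalized
eigenfunctions. If Assumption IV also holds, they lie in $H_\beta^+$.
\end{thm}

\begin{proof}
\textbf{Choice of the gain.} With $a$ as in \eqref{eq:decay}, choose $d\ge1$ such
that $a(d+1)\ge-\beta$. Let $V^+\subset V$ be the sum of the generalized
eigenspaces of $A^*|_V$ for the eigenvalues with real part greater than $\beta$.
By Lemma~\ref{lem:inv}, these eigenvalues are nonzero, hence $\beta$-unstable.
Under Assumption IV, Lemma~\ref{lem:diag} gives $V^+\subset H_\beta^+$.

By \eqref{eq:cond}, no eigenvector of $A^*|_{V^+}$ lies in $\ker C$.
Lemma~\ref{lem:pp} thus provides $L\colon\C^m\to V^+$ such that the eigenvalues of
$M|_{V^+}$ have real part less than $\beta$. On the quotient $V/V^+$, the maps $M$
and $A^*$ coincide. Consequently, every eigenvalue of $M$ has real part at most
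$\beta$, and
\begin{equation}\label{eq:M}
\|e^{tM}\|=O(e^{bt})\qquad\text{for every }b>\beta.
\end{equation}

\textbf{Convergence of the error.} Proposition~\ref{prop:wp} gives the unique
solutions $f$ and $\hat f$. Their difference is $\varepsilon=k_{\hat x}-k_x+p$,
with $p(t)\in V$. Write $\varepsilon=v+r$, where $v=\Pi\varepsilon$. The constant
terms of $k_{\hat x}$ and $k_x$ cancel, so
\[
r(t)=\sum_{|\alpha|>d}\overline{\bigl(\hat x(t)^\alpha-x(t)^\alpha\bigr)}\,z^\alpha .
\]
For $\xi\in\C^n$ with $|\xi|^2\le1/2$, we have
$\sum_{|\alpha|>d}|\xi^\alpha|^2\le\sum_{j>d}|\xi|^{2j}\le2|\xi|^{2(d+1)}$.
Together with \eqref{eq:decay} and the choice of $d$, this gives
\begin{equation}\label{eq:tail}
\|r(t)\|=O(e^{-a(d+1)t})=O(e^{\beta t}).
\end{equation}

The error $\varepsilon$ satisfies \eqref{eq:hom}, since $y=Cf$. For $g\in V$, that
equation becomes
\[
\frac{d}{dt}\ip{v}{g}=\ip{Mv}{g}+\ip{r}{Ag}+\ip{LCr}{g}.
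\]
The restriction $A|_V\colon V\to X$ is bounded because $V$ is finite-dimensional.
Hence $\dot v=Mv+Br$, where $B=(A|_V)^*+LC$ is a bounded operator from $X$ to $V$.
By \eqref{eq:M} and \eqref{eq:tail},
\[
v(t)=e^{tM}v(0)+\int_0^te^{(t-s)M}Br(s)\,ds=O(e^{bt})
\qquad\text{for every }b>\beta.
\]
Thus $\|\varepsilon(t)\|=O(e^{bt})$ for every $b>\beta$. Taking
$b\in(\beta,-\gamma)$ proves \eqref{eq:conv}.
\end{proof}

Theorem~22 of \citet{MMW} is a special case. Its hypotheses imply Assumptions I--IV
(see Remark~\ref{rem:assumptions}). The gain then takes its values in $H_\beta^+$,
so \eqref{eq:obs} is the observer that they write in block form. Finally,
\eqref{eq:conv} and the Cauchy--Schwarz inequality give $e^{\gamma t}|\ip{g}{\hat
f(t)-f(t)}|\to0$ for all $\gamma<-\beta$ and all $g\in X$, in particular for $g\in
D(A)$.

\begin{rem}
With the gain of Theorem~\ref{thm:main}, the solution $p$ of \eqref{eq:p} stays in
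$V^+$, and the estimate of $x_j(t)$ is $\ip{z_j}{\hat f(t)}=\hat
x_j(t)+\ip{z_j}{p(t)}$. The observer is therefore realized exactly by a copy of
the system and a linear filter of dimension $\dim V^+$. For $\hat x_0=0$, the copy
is at rest and only the filter remains.
\end{rem}

\section{Examples}\label{sec:ex}

Both vector fields below satisfy all the assumptions that \citet{MMW} place on the
dynamics. The first example shows that \eqref{eq:cond} must be checked on whole
eigenspaces. The second explains why we avoid eigenfunction expansions.

\begin{exmp}\label{ex:mult}
Let $F(z)=(-2z_1,-3z_2)$ and $\beta=-7$. The operator $A=A^*$ is diagonal in the
monomial basis, and $H_\beta^+$ is spanned by
\[
z_1,\quad z_2,\quad z_1^2,\quad z_1z_2,\quad z_1^3,\quad z_2^2 .
\]
The eigenvalue $-6$ is double, although $-2$ and $-3$ are nonresonant. Let $m=1$
and let $h$ be the sum of these six monomials. Each of them satisfies
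\eqref{eq:cond}, but the eigenfunction $\psi=z_1^3-z_2^2$ does not.

Take any gain $L\colon\C\to X$. The operator $A+C^*L^*+6I$ maps $H_\beta^+$ into
$H_\beta^+\cap\psi^\perp$, so it annihilates some nonzero $g\in H_\beta^+$. By
\eqref{eq:hom}, the error of any pseudo-weak solution satisfies
\[
|\ip{g}{\varepsilon(t)}|=e^{-6t}\,|g(\hat x_0)-g(x_0)|.
\]
Since $g$ is not constant, for each $x_0$ there is an $\hat x_0$ for which even
weak convergence fails at $\gamma=6<-\beta$.
\end{exmp}

\begin{exmp}\label{ex:div}
Let $n=1$ and $F(z)=-z(1-3z/4)$. On the closed disc,
$\frac{d}{dt}|x|^2\le-|x|^2/2$. The eigenfunctions of $A$ are the multiples of
$\phi^k$, $k\in\mathbb N$, where $\phi(z)=z/(1-3z/4)$. Near the origin,
\[
z=\frac{\phi}{1+3\phi/4}=\sum_{k\ge1}(-3/4)^{k-1}\phi^k .
\]
An expansion of $z$ in powers of $\phi$ that converges in $X$ would have these
coefficients and would converge at every point of $\D$. But $\phi(2/3)=4/3$, so
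the series diverges at $z=2/3$. The basis property asserted in Proposition~17 of
\citet{MMW} thus fails in general. Theorem~\ref{thm:main} does not depend on it.
\end{exmp}

\section{Conclusion and perspectives}\label{sec:end}

Under Assumptions I--III and condition \eqref{eq:cond}, the dual Koopman observer
converges for a finite-dimensional reason. Pole placement controls the low-degree
part of the error, and the stability of the system makes the rest negligible. This
argument recovers the theorem of \citet{MMW} and strengthens its conclusion to
convergence in norm.

The attracting equilibrium is used in an essential way, through the tail estimate
\eqref{eq:tail}. Limit cycles and other attractors would require a different
splitting of the error. The proof also bypasses the strong continuity of the
Koopman semigroup on $\mathbb H^2(\D^n)$, and does not decide whether it holds.

\section*{Appendix}

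\begin{proof}[Proof of Lemma~\ref{lem:diag}]
This is Poincar\'e's formal linearization, stopped at degree $d$. Since
$A^*|_V=T^*$, it suffices to diagonalize $T=\Pi A|_V$. Choose independent linear
forms $\ell_j$ with $\ell_j(Jz)=\lambda_j\ell_j(z)$, and write
$\ell^\alpha=\prod_j\ell_j^{\alpha_j}$. Then
$A\ell^\alpha=(\alpha\cdot\lambda)\ell^\alpha+O(|z|^{|\alpha|+1})$. Hence $T$ is
triangular in the basis $(\ell^\alpha)_{1\le|\alpha|\le d}$ ordered by degree,
with diagonal entries $\alpha\cdot\lambda$.

By nonresonance, $T-\lambda_jI$ is invertible on the invariant subspace
$V_2=\operatorname{span}\{\ell^\alpha:2\le|\alpha|\le d\}$. This subspace contains
$(T-\lambda_jI)\ell_j$, so there is $u_j\in\ell_j+V_2$ with $Tu_j=\lambda_ju_j$,
that is, $Au_j=\lambda_ju_j+O(|z|^{d+1})$. The product rule and \eqref{eq:T} give
$T\Pi u^\alpha=(\alpha\cdot\lambda)\Pi u^\alpha$. Since $\Pi u^\alpha$ equals
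$\ell^\alpha$ plus terms of higher degree, the eigenvectors $\Pi u^\alpha$,
$1\le|\alpha|\le d$, form a basis of $V$.
\end{proof}

\end{document}
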